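# Tuning-Free Zeroth-Order Adaptive Optimization for Federated Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Federated learning with black-box losses must be carried out from function values alone. The ZO-AdaFL algorithm of Xie et al. uses adaptive steps for this purpose. However, its guarantee reaches only a neighborhood of a stationary point, assumes bounded gradients and bounded heterogeneity, and requires a step size computed from constants that a black box does not reveal. We remove all of these restrictions with a new algorithm, ZO-FreeFL, which is given no information about the losses. Consider $m$ clients, $K$ local samples per round, $T$ rounds and dimension $d$. For large $T$, the squared gradient norm at its output is, with high probability,

$$O\Big((1+d/K)L\Delta/T+\sqrt{d\sigma^2L\Delta/(mKT)}\Big).$$

The constant is universal and there is no logarithmic factor, although the smoothness $L$, the initial gap $\Delta$ and the noise level $\sigma$ are unknown. The algorithm also adapts to an unknown noise moment $p\in(1,2]$ at a cost linear in $d$, and it attains variance-reduced rates when each sample can be evaluated four times. Finally, we prove matching high-dimensional lower bounds, which hold even for algorithms that know every parameter.

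**Keywords:** black-box optimization; federated learning; heavy-tailed noise; minimax rate; parameter-free algorithm

**MSC:** 68W40; 90C26; 90C56

## 1. Introduction

Much of the data used in machine learning is held by devices that cannot share it. Federated learning (FL) lets these devices train a common model through a central server (CS) [2]. In some applications, such as attacks on a deployed classifier, a device can evaluate its loss but cannot differentiate it. Zeroth-order (ZO) methods then replace gradients by finite differences [3,4].

Fang et al. [5] brought this approach to FL with FedZO. Xie et al. [1] added an AMSGrad server step and obtained ZO-AdaFL. Their Theorem 1 bounds the squared gradient of a smoothed objective by $O(1/T)$ plus a term independent of $T$. It assumes bounded stochastic gradients and bounded heterogeneity, and the admissible step size depends on the smoothness constant and the gradient bound.

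The last requirement is particularly restrictive for a black box. One can try a grid of hyperparameters, but dividing the budget among the grid points multiplies the complexity by logarithmic factors. We show that this loss can be avoided. Our contributions are as follows:

- We propose ZO-FreeFL, whose only inputs are the initial model, the budget and a confidence level. It allocates rounds to hyperparameter settings according to the decrease that each has verifiably produced. The size of the grid then affects only an additive term.
- We prove convergence for the original objective with no error floor. Only the global loss must be smooth, gradients and heterogeneity may be unbounded, and the noise may have infinite variance. The leading terms contain no logarithms and are at most linear in $d$ for every noise moment.
- We prove that every leading term is necessary in high dimension. Thus, outside an explicit low-accuracy range, knowing all the parameters improves the worst-case error by at most a universal constant.

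Section 2 reviews earlier work, and Section 3 presents the algorithm. Section 4 gives the convergence analysis, Section 5 the lower bounds, and Section 6 the conclusions. Table 1 lists the notation.

**Table 1.** Main notation.

| Notation | Definition |
|---|---|
| $m$, $d$ | Number of clients and model dimension |
| $K$, $T$ | Samples per client per round, and number of rounds |
| $L$, $\bar L$, $\Delta$ | Smoothness, mean-square smoothness and initial gap |
| $\sigma$, $p$, $p'$ | Noise level, noise moment and $p'=p/(p-1)$ |
| $r$, $B$, $q$ | Step length, local batch size and epoch length |
| $\sigma_B$ | $\sigma(mB)^{-1/p'}$ |

The norm $\|\cdot\|$ is Euclidean, and $u_+=\max\{u,0\}$. The letters $C$ and $c$ denote positive universal constants whose values may change between occurrences.

## 2. Related Work

We discuss adaptive methods, federated learning and zeroth-order optimization in turn.

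### 2.1. SGD and Adaptive Gradient Methods

With known parameters, the optimal first-order sample complexity for reaching gradient norm $\varepsilon$ is of order $\varepsilon^{-4}$. Under mean-square smoothness it is $\varepsilon^{-3}$ [6,7]. Heavy-tailed counterparts appear in [8,9]. When $p$ is unknown, the analyses of normalized SGD in [10,11] give $\varepsilon^{-2p/(p-1)}$, whereas the optimal order is $\varepsilon^{-(3p-2)/(p-1)}$.

The closest results on tuning are those of Attia and Koren [12] and Khaled and Jin [13]. Given ranges for the parameters, they match tuned non-convex SGD with high probability, up to logarithmic factors in the leading term. Their searches could be combined with our inner routine, and would lose such factors here as well. Stochastic line search [14] adapts to smoothness, but uses variance bounds to choose its sample sizes. We borrow from it the idea of testing a step before accepting it. Our scheduling rule is inspired by the lazy greedy method of Minoux [15].

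### 2.2. Federated Learning

Adaptive server updates for FL were developed in [16]. The first-order method PAdaMFed [17] needs no problem parameters and tolerates arbitrary heterogeneity. Its bounds have the optimal powers of the budget, but not the optimal joint dependence on $L$, $\Delta$ and $\sigma$.

### 2.3. Zeroth-Order Optimization

For tuned methods and finite variance, FedZO has a leading term of order $\sqrt{d/(mKT)}$ [5]. Wang et al. [18] remove the heterogeneity assumption in a distributed setting, and Ji et al. [19] analyze ZO variance reduction. For heavy tails, the two-point bounds of Kornilov et al. [20] for convex problems contain the factor $d^{p/(2(p-1))}$. The non-convex two-point bounds known to us contain it too. This factor is superlinear for $p<2$, and we replace it by $d$. Lower bounds that are joint in dimension and accuracy were recently obtained by Xia and Yuan [21].

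For $p=2$, we do not claim the tuned rates themselves as new. The contribution is to attain them without tuning and without logarithmic loss, and to do so for every $p\in(1,2]$.

## 3. Tuning-Free Zeroth-Order Federated Optimization

### 3.1. Problem Formulation

We consider

$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),$$

with an initial model $x_1$ satisfying $f(x_1)-\inf f\le\Delta$, where $\Delta>0$.

In one round, the CS broadcasts a message. Each client then draws at most $K$ fresh samples, evaluates the sampled losses, and replies. In the *two-point model*, which is that of [1], each sampled loss is evaluated at most twice. In the *four-point model*, it is evaluated at most four times. After $T$ rounds the CS outputs a point $\hat x$.

### 3.2. ZO-FreeFL Algorithm

The algorithm has four parts. The first two combine Gupal's cube differences [22], the median of means [23] and normalized SPIDER steps [6]. The last two make it tuning-free.

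**Local Estimation:** Given $r>0$, put $\mu=r/\sqrt d$. For $w\in[-\mu,\mu]^d$, let $w^{a\pm}$ be $w$ with its $a$-th coordinate replaced by $\pm\mu$. Define

$$D_aF(x,w)=\frac{F(x+w^{a+})-F(x+w^{a-})}{2\mu}=\frac1{2\mu}\int_{-\mu}^{\mu}\partial_aF(x+w)\,dw_a. \tag{1}$$

We use two routines.

- $\mathrm{Grad}(x,r,B)$ draws one uniform $w$, shared by all clients. For each coordinate $a$, it averages $D_aF_i(x,w;\xi)$ over $B$ fresh samples from every client. It does this five times and takes the median. The routine needs $\lceil5dB/K\rceil$ rounds.
- $\mathrm{Inc}(x,x',r,q)$ is used only in the four-point model. For each $a$, it averages $q$ values of $D_aF_i(x',w;\xi)-D_aF_i(x,w;\xi)$, each with a fresh uniform $w$ and a fresh $\xi$. The $dq$ tasks are listed coordinate by coordinate and dealt cyclically to the clients, who are placed in a fresh uniformly random order. The routine needs $\lceil dq/(mK)\rceil$ rounds.

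**Global Model Update:** A *configuration* is a triple $(r,B,q)$. An *epoch* consists of $q$ steps $x\leftarrow x-rg/\|g\|$, where a fixed unit vector is used if $g=0$. The first step uses $g=\mathrm{Grad}(x,r,B)$. Before each later step, $g$ is increased by $\mathrm{Inc}$ between the previous and the current point. An epoch takes

$$R=\lceil5dB/K\rceil+(q-1)\lceil dq/(mK)\rceil$$

rounds. A *trial* with a budget of $\tau$ rounds starts at $x$ and runs $\lfloor\tau/R\rfloor$ epochs, that is, $n=q\lfloor\tau/R\rfloor$ steps. It returns its endpoint $y$ and a point $z$ chosen uniformly among the starting points of these steps. If $n=0$, it returns $y=z=x$.

**Verification:** Let $J=\lceil\ln^2T\rceil$, and let $\ell$ be the smallest odd integer that is at least $8\ln(2T/\delta)$. After each trial the CS computes two medians, using a batch size $b$ specified in Algorithm 1:

- $\hat G$ is the median of $\ell$ independent values of $\|\mathrm{Grad}(z,2^{-J},b)\|$.
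- $\hat D$ is the median of $\ell$ independent averages of $F_i(x;\xi)-F_i(y;\xi)$, each over $b$ fresh samples from every client.

Let $\gamma$ be the smallest $\hat G$ seen so far. The *score* of the trial is $\hat D-\gamma\|x-y\|/32$. The subtracted term replaces a confidence width, which cannot be computed because $\sigma$ is unknown. If $\gamma$ is too small for this purpose, a nearly stationary point has already been found.

**Scheduling:** The *menu* contains all configurations in which $r=2^j$ for an integer $|j|\le J$, $B\in\{1,2,4,\dots\}$ is at most $KT$, and $q=1$. In the four-point model, $q=\lceil\sqrt{mB}\rceil$ is also allowed. Let $S$ be the size of the menu. A *turn* consists of $\ell$ trials of one configuration, and its *total* is the sum of their positive scores. Each turn goes to the configuration whose most recent total is largest.

**Algorithm 1** Tuning-Free Zeroth-Order Federated Learning (ZO-FreeFL)

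**Require:** $x_1$, $T$, $K$ and $\delta\in(0,1)$.

1. Set $\tau=\lfloor T/(4S\ell)\rfloor$ and $b=\lfloor\tau K/(6d\ell)\rfloor$. If $b=0$, return $x_1$.
2. Set $x=\hat x=x_1$ and $\gamma=\infty$. Give every configuration priority $\infty$.
3. Repeat $2S$ times:
   - Select a configuration of largest priority, and set its priority to $0$.
   - Repeat $\ell$ times:
     - Run a trial of this configuration from $x$ with budget $\tau$. Compute $\hat G$ and $\hat D$.
     - If $\hat G<\gamma$, set $\gamma=\hat G$ and $\hat x=z$.
     - Put $s=\hat D-\gamma\|x-y\|/32$. If $s>0$, add $s$ to the priority and set $x=y$.
4. Return $\hat x$.

A verification uses $(5d+1)\ell b\le\tau K$ samples per client, so it fits in $\tau$ rounds. The algorithm therefore uses at most $4S\ell\tau\le T$ rounds.

## 4. Convergence Analysis

We use the following assumptions. None of their constants is supplied to the algorithm.

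**Assumption 1** (Unbiasedness). *The functions $F_i(\cdot;\xi)$ and $f_i$ are continuously differentiable, and $\mathbb E\nabla F_i(x;\xi)=\nabla f_i(x)$.*

**Assumption 2** (Bounded Moment). *For some $p\in(1,2]$ and all $x$,*

$$\frac1m\sum_i\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^p\le\sigma^p.$$

The local variance bound of [1] implies this with $p=2$ and $\sigma=\sigma_l$.

**Assumption 3** (Smoothness). *The gradient of the global loss $f$ is $L$-Lipschitz.*

**Assumption 4** (Mean-Square Smoothness). *For all $x,y$,*

$$\frac1m\sum_i\mathbb E\|\nabla F_i(x;\xi)-\nabla F_i(y;\xi)\|^2\le\bar L^2\|x-y\|^2.$$

Assumption 4 is needed only for the variance-reduced rate. Together with Assumption 1, it implies Assumption 3 with $L=\bar L$. Write

$$\omega(r)=\sup_{\|x-y\|\le r}\|\nabla f(x)-\nabla f(y)\|,\qquad f_r(x)=\mathbb E_wf(x+w),$$

where $w$ is uniform on the cube in (1). Three lemmas prepare the main theorem.

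**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) $\big(\mathbb E\|\mathrm{Grad}(x,r,B)-\nabla f(x)\|^2\big)^{1/2}\le8\sigma_B+\omega(r)$.*

*(ii) Each average used in $\hat D$ estimates $f(x)-f(y)$ with mean absolute error at most $2\sigma_b\|x-y\|$.*

*(iii) Under Assumption 4 as well, $\mathrm{Inc}(x,x',r,q)$ is an unbiased estimator of $\nabla f_r(x')-\nabla f_r(x)$ with mean squared error at most $\bar L^2\|x'-x\|^2/q$.*

**Proof.** See Appendix A. □

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\sigma_B\le\varepsilon$ and $n\ge1$. Suppose that either $q=1$ and $\omega(r)\le\varepsilon$, or Assumption 4 holds and $\bar Lr\le\varepsilon$. Then a trial of $(r,B,q)$ from any $x$ satisfies, with probability at least $3/4$,*

$$f(x)-f(y)\ge nr\big(\|\nabla f(z)\|/8-193\varepsilon\big). \tag{2}$$

**Proof.** See Appendix B. □

**Lemma 3.** *Suppose that, in a run of Algorithm 1, some configuration has total at least $H\ge0$ in each of its turns. Then the totals of all turns sum to at least $SH$.*

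**Proof.** At every selection, that configuration has priority at least $H$, and hence so does the selected one. At most $S$ of the $2S$ turns are the first turn of their configuration. For each of the other turns, the preceding turn of the same configuration had total at least $H$. These preceding turns are distinct, and all totals are nonnegative. □

Lemma 3 explains why the grid size disappears from the leading term: half of all turns do as well as a correctly tuned turn is guaranteed to do.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any $\varepsilon>0$, put*

$$M=m+(\sigma/\varepsilon)^{p'},\qquad \Lambda=\ln^5(3KT/\delta).$$

*In each of the following cases, the output of Algorithm 1 satisfies $\|\nabla f(\hat x)\|\le C\varepsilon$ with probability at least $1-\delta$.*

*(a) In either model, Assumption 3 holds, $|\log_2(\varepsilon/L)|\le\ln^2T$, and*

$$T\ge C\Big(\frac{L\Delta}{\varepsilon^2}+\Lambda\Big)\Big(1+\frac{dM}{mK}\Big). \tag{3}$$

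*(b) In the four-point model, Assumption 4 holds, $|\log_2(\varepsilon/\bar L)|\le\ln^2T$, and*

$$T\ge C\Big(\frac{\bar L\Delta}{\varepsilon^2}+\Lambda\sqrt M\Big)\Big(1+\frac{d\sqrt M}{mK}\Big). \tag{4}$$

**Corollary 1.** *Fix a problem satisfying Assumptions 1–3. Let $\delta=T^{-2}$ and $K\le T^2$. For all sufficiently large $T$, with probability at least $1-T^{-2}$,*

$$\|\nabla f(\hat x)\|^2\le C\Big[\Big(1+\frac dK\Big)\frac{L\Delta}{T}+\Big(\frac{d\sigma^{p'}L\Delta}{mKT}\Big)^{2/(2+p')}\Big]. \tag{5}$$

*In the four-point model, under Assumption 4 and for $p>4/3$, the same statement holds for*

$$\|\nabla f(\hat x)\|^2\le C\Big[\Big(1+\frac d{K\sqrt m}\Big)\frac{\bar L\Delta}{T}+\Big(\frac{d\sigma^{p'/2}\bar L\Delta}{mKT}\Big)^{4/(4+p')}\Big]. \tag{6}$$

**Proof of Theorem 1 and Corollary 1.** See Appendix C. □

**Remark 1.** For $p=2$, the exponents in (5) and (6) are $1/2$ and $2/3$. Both bounds vanish for every fixed $K$. They are $O(1/T)$ when $\sigma=0$, or when $K\ge T$ in (5) and $K\ge\sqrt T$ in (6). If gradients are bounded by $G$, as in [1], they also hold in expectation after adding $G^2/T^2$.

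**Remark 2.** Our analysis uses nothing from that of [1]. The constant $A=\sqrt2(3\eta_l^2L^2dK^2-1)$ in its Theorem 1 is negative under the stated condition $\eta_l\le1/(3KL\sqrt d)$, so we compare with the intended form of that theorem. Our result concerns a different algorithm. Nevertheless, the proof places no condition on the other menu entries. Up to $O(\ln^3(3KT))$ settings of ZO-AdaFL, each returning its last iterate as $y$ and $z$, can be added without affecting Theorem 1.

**Remark 3.** Part (a) uses smoothness only through $\omega(\varepsilon/L)\le\varepsilon$. It therefore covers Hölder gradients, $\omega(r)\le L_\nu r^\nu$, with $L=L_\nu^{1/\nu}\varepsilon^{1-1/\nu}$ and with $\nu$ unknown.

## 5. Optimality Results

We now compare ZO-FreeFL with all randomized algorithms in the four-point model. These may know every parameter and send arbitrary messages. Their clients may also choose evaluation points adaptively within a round, as local-update methods do.

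**Theorem 2.** *Let $m\ge2$, $p\in(1,2]$ and $\varepsilon>0$, and let $M$ be as in Theorem 1. Consider either of the following cases:*

*(a) $N=L\Delta/\varepsilon^2\ge1$ and $T\le cN\big(1+dM/(mK)\big)$;*

*(b) $N=\bar L\Delta/\varepsilon^2\ge\sqrt M$ and $T\le cN\big(1+d\sqrt M/(mK)\big)$.*

*If $d\ge CN\ln(2dKM)$, then for every algorithm there is a problem with initial gap at most $\Delta$ on which $\|\nabla f(\hat x)\|>c\varepsilon$ with probability at least $1/2$. The problem satisfies Assumptions 1–3 in case (a), and Assumptions 1, 2 and 4 in case (b).*

**Proof.** See Appendix D. □

**Remark 4.** Under the range and dimension conditions of the two theorems, the bounds match up to universal constants when $N\ge\Lambda$ in case (a), and when $N\ge\Lambda\sqrt M$ in case (b). In particular, the optimal dimension factor for two-point feedback is $d$ for every $p\in(1,2]$.

## 6. Conclusions and Future Work

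We have shown that federated zeroth-order optimization can attain the minimax rate without knowing the smoothness, the initial gap, the noise level or the noise moment. Unlike the guarantee for ZO-AdaFL, ours has no error floor and needs no bound on gradients or heterogeneity.

The result is theoretical. The constants and the additive factor $\Lambda$ are large, and we report no simulations. The lower bound requires high dimension, and all clients are assumed to be available. Reducing $\Lambda$ and allowing partial participation are natural next steps.

## Appendix A

**Proof of Lemma 1.** We use the von Bahr–Esseen inequality [24]: independent centered real variables satisfy $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$ for $1\le p\le2$.

(i) Let $Z(u)=\nabla F_i(u;\xi)-\nabla f_i(u)$, with $i$ uniform, and put $\nu_a(u)=(\mathbb E|Z_a(u)|^p)^{1/p}$. Since $2/p\ge1$, the triangle inequality in $\ell_{2/p}$ gives

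$$\Big(\sum_a\nu_a(u)^2\Big)^{p/2}=\big\|\mathbb E\,(|Z_a(u)|^p)_a\big\|_{2/p}\le\mathbb E\|Z(u)\|^p\le\sigma^p. \tag{A1}$$

Condition on $w$. By (1), Jensen's inequality and the von Bahr–Esseen inequality, each of the five averages differs from $D_af(x,w)$ by an error whose $L^p$ norm is at most

$$\zeta_a=2(mB)^{-1/p'}\Big(\frac1{2\mu}\int_{-\mu}^\mu\nu_a(x+w)^2\,dw_a\Big)^{1/2}.$$

The error of the median exceeds $t$ in absolute value only if at least three of the five errors do. This has probability at most $10(\zeta_a/t)^3$. Its second moment is therefore at most

$$\int_0^\infty2t\min\{1,10(\zeta_a/t)^3\}\,dt=3\cdot10^{2/3}\zeta_a^2\le16\zeta_a^2.$$

Averaging over $w$ and using (A1) gives $\sum_a16\,\mathbb E\zeta_a^2\le64\sigma_B^2$. Moreover, $\|w\|\le r$, so (1) and Jensen's inequality give

$$\sum_a\mathbb E\big(D_af(x,w)-\partial_af(x)\big)^2\le\mathbb E\|\nabla f(x+w)-\nabla f(x)\|^2\le\omega(r)^2.$$

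The triangle inequality in $L^2$ proves (i).

(ii) The centered difference for one sample equals

$$\int_0^1\langle(\nabla F_i-\nabla f_i)(y+t(x-y)),\,x-y\rangle\,dt.$$

Its $p$-th absolute moment, averaged over clients, is at most $\sigma^p\|x-y\|^p$. The von Bahr–Esseen inequality proves (ii).

(iii) Fix $a$, and let $X_i$ denote the result of one task at client $i$. Every client receives $\lfloor q/m\rfloor$ tasks for this coordinate. A uniformly random subset of $q_0=q\bmod m$ clients receives one more. Hence the average has mean $\frac1m\sum_i\mathbb EX_i$, which is $\partial_af_r(x')-\partial_af_r(x)$ by (1).

Distinct draws without replacement have nonpositive covariance. Conditioning on the subset therefore bounds the variance by

$$\frac1{qm}\sum_i\operatorname{Var}X_i+\frac{q_0}{q^2m}\sum_i(\mathbb EX_i)^2\le\frac1{qm}\sum_i\mathbb EX_i^2.$$

By (1), $\mathbb EX_i^2\le\mathbb E\big(\partial_aF_i(x'+w;\xi)-\partial_aF_i(x+w;\xi)\big)^2$. Summing over $a$ and applying Assumption 4 proves (iii). □

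## Appendix B

**Proof of Lemma 2.** In both cases $\omega(r)\le\varepsilon$. Let $u_0=x,\dots,u_n=y$ be the points of the trial, and let $e_j=g_j-\nabla f(u_j)$ be the estimation errors.

If the epoch containing step $j$ begins at step $j_0$, then $e_j$ is the sum of three terms:

- the error $e_{j_0}$, whose expected norm is at most $9\varepsilon$ by Lemma 1(i);
- a martingale with fewer than $q$ increments, whose expected norm is at most $\bar Lr\le\varepsilon$ by Lemma 1(iii);
- the vector $(\nabla f_r-\nabla f)(u_j)-(\nabla f_r-\nabla f)(u_{j_0})$, whose norm is at most $2\omega(r)\le2\varepsilon$.

The last two terms vanish when $q=1$. In all cases, $\mathbb E\|e_j\|\le12\varepsilon$.

The unit vector $v_j$ used at step $j$ satisfies

$$\langle\nabla f(u_j),v_j\rangle\ge\|g_j\|-\|e_j\|\ge\|\nabla f(u_j)\|-2\|e_j\|.$$

Also, $f(u_{j+1})\le f(u_j)-r\langle\nabla f(u_j),v_j\rangle+r\omega(r)$. Let $\bar G$ and $\bar e$ be the averages of $\|\nabla f(u_j)\|$ and $\|e_j\|$ over $j<n$. Summation gives

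$$f(x)-f(y)\ge nr(\bar G-2\bar e-\varepsilon).$$

By Markov's inequality, each of the events $\bar e>96\varepsilon$ and $\|\nabla f(z)\|>8\bar G$ has probability at most $1/8$. Outside these events, (2) holds. □

## Appendix C

**Proof of Theorem 1.** In case (b), write $L$ for $\bar L$.

*Step 1: A reference configuration.* Let $r$ be the largest integer power of two not exceeding $\varepsilon/L$. Let $B$ be the smallest power of two that is at least $M/m$. Take $q=1$ in case (a), and $q=\lceil\sqrt{mB}\rceil$ in case (b). Then

$$2^{-J}\le r\le2^J,\qquad \sigma_B\le\varepsilon,\qquad mB<2M,\qquad \frac{\Delta}{r\varepsilon}\le\frac{2L\Delta}{\varepsilon^2}.$$

In case (a), $R\le1+10dM/(mK)$. In case (b), $q\le3\sqrt M$ and $mB\le q^2$, so $R\le q\big(1+6dq/(mK)\big)$. Since $S\ell^2\le C\Lambda$, condition (3) or (4), with a sufficiently large constant, implies

$$T\ge16S\ell^2R,\qquad T>\frac{32R\Delta}{qr\varepsilon}.$$

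Consequently, $\tau\ge T/(8S\ell)\ge2\ell R$. This gives $B\le b\le KT$, so $(r,B,q)$ belongs to the menu and $\sigma_b\le\varepsilon$. Its trials have $n\ge1$ steps, with $n\ge q\tau/(2R)$. Therefore

$$\frac{S\ell nr\varepsilon}{2}\ge\frac{Tqr\varepsilon}{32R}>\Delta. \tag{A2}$$

*Step 2: An event of high probability.* Condition on the history before a verification. By Lemma 1(i) and Chebyshev's inequality, each norm estimate is within $18\varepsilon$ of its target with probability at least $3/4$. By Lemma 1(ii) and Markov's inequality, each difference estimate is within $8\varepsilon\|x-y\|$ with probability at least $3/4$. Hoeffding's inequality shows that each of

$$\big|\hat G-\|\nabla f(z)\|\big|\le18\varepsilon,\qquad |\hat D-f(x)+f(y)|\le8\varepsilon\|x-y\| \tag{A3}$$

fails with probability at most $e^{-\ell/8}$. This holds whichever configuration produced the trial.

By Lemma 2, each trial of the reference configuration satisfies (2) with conditional probability at least $3/4$. The Azuma–Hoeffding inequality shows that, in any given turn of this configuration, at least $\ell/2$ trials satisfy (2), except with probability $e^{-\ell/8}$.

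There are $4S\ell\le T$ medians and $2S\le T$ turns. All these statements thus hold together with probability at least $1-2Te^{-\ell/8}\ge1-\delta$. We work on this event.

*Step 3: The record becomes small.* Suppose that the final value of $\gamma$ exceeds $2200\varepsilon$. Then this is true throughout the run.

Since $\gamma/32>8\varepsilon$, (A3) shows that every score satisfies $s\le f(x)-f(y)$. The model moves exactly when $s>0$, so telescoping gives

$$\sum_{\text{all trials}}s_+\le\Delta. \tag{A4}$$

Now consider a trial of the reference configuration that satisfies (2). The record is updated before the score is computed, so $\gamma\le\|\nabla f(z)\|+18\varepsilon$. Also, $\|x-y\|\le nr$. Hence

$$s\ge nr\Big(\frac{\gamma-18\varepsilon}{8}-193\varepsilon-8\varepsilon-\frac\gamma{32}\Big)\ge nr\Big(\frac{3\gamma}{32}-204\varepsilon\Big)\ge nr\varepsilon.$$

Every turn of this configuration therefore has total at least $\ell nr\varepsilon/2$. Lemma 3 and (A2) now contradict (A4).

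It follows that the final $\gamma$ is at most $2200\varepsilon$. By (A3), $\|\nabla f(\hat x)\|\le2218\varepsilon$. □

**Proof of Corollary 1.** Choose $\varepsilon^2$ to be a large universal multiple of the bracket in (5) or (6). For a fixed problem and large $T$, this $\varepsilon$ lies between two fixed negative powers of $T$, while $\Lambda=O(\ln^5T)$. The range condition therefore holds, and $\Lambda\le L\Delta/\varepsilon^2$.

If $p>4/3$, then $p'/2<2$, so also $\Lambda\sqrt M\le\bar L\Delta/\varepsilon^2$ for large $T$. The terms containing $\Lambda$ are thus absorbed. The remaining terms of (3) or (4) are at most $T$ by the choice of $\varepsilon$. □

## Appendix D

**Proof of Theorem 2.** We use hidden directions and a bounded radial map as in [25], in the gated form also used in [26]. The Bernoulli noise comes from [7], and the alternation between clients from [27]. The descending channel in a rising background goes back to Vavasis [28]. Assume without loss of generality that $x_1=0$.

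*Step 1: The hard function.* Fix an integer $1\le k\le N$. Let $D=\lfloor d/4\rfloor$ and $h=\lceil C'\ln(2dKM)\rceil$, where $C'$ is a large universal constant. The dimension condition gives $1+kh+2D\le d$ and $D\ge\max\{h,100\}$. Ignoring unused coordinates, write

$$x=(t,y_1,\dots,y_k,z_0,z_1)\in\mathbb R\times(\mathbb R^h)^k\times(\mathbb R^D)^2.$$

Put $x^{(2l)}=y_l$ and $x^{(2l-1)}=z_{l\bmod2}$. For $1\le j\le2k$, let $V_j$ be independent uniform unit vectors in the corresponding blocks. Define

$$P(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad s_j=\langle V_j,P(x^{(j)})\rangle,\qquad s_0=1.$$

Fix the following scalar functions:

- Smooth nondecreasing functions $\phi,\psi:\mathbb R\to[0,1]$, which rise from $0$ to $1$ on $[0.8,0.85]$ and $[0.85,0.9]$, respectively.
- A smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,0]$ and to $0$ outside $(-3/2,1/2)$.
- The function $\eta(t)=\int_{-\infty}^t(1-|u|)_+\,du$.
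- The functions $\eta_0$ and $\varrho$ that vanish at $0$ and satisfy $\eta_0'(t)=\min\{1,(1-t)_+\}$ and $\varrho'(u)=\min\{1,(u-3)_+\}$.

Write $\phi_j=\phi(s_j)$ and $\psi_j=\psi(s_j)$, and call these the *gates* of index $j$. Set $\Phi=W-U$, where

$$U=\sum_{l=1}^k\chi(t-l)\big[\phi_{2l-2}(1+s_{2l-1})+\phi_{2l-1}(1+s_{2l})+\phi_{2l}(1+s_{2l-2})\big],$$

$$W=\sum_{\text{vector blocks }y}\varrho(\|y\|)+A\Big[\frac t2-\eta_0(t)-\sum_{l=1}^k\eta(t-l)\psi_{2l}\Big],$$

and $A=24\|\chi'\|_\infty+2$. Split $U=U^0+U^1$ according to the parity of the gate index.

At most two values of $l$ are active in $U$ at any $t$. The first two derivatives of $P$ are bounded independently of dimension. Hence $\nabla U^0$ and $\nabla U^1$ are bounded and Lipschitz with universal constants.

The Hessian of $W$ exists almost everywhere and has bounded blocks. It is block diagonal apart from the coupling of $t$ with at most two blocks, so $\nabla W$ is $C$-Lipschitz. Finally, $\Phi(0)=-1$ and $\Phi\ge-A/2-Ak-12$, so the initial gap is at most $Ck$.

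*Step 2: Stationary points reveal $V_{2k}$.* We claim that, for a universal $c_0>0$,

$$\|\nabla\Phi(x)\|\le c_0\quad\Longrightarrow\quad s_{2k}>0.85. \tag{A5}$$

At a given $t$, each vector block enters $\Phi$ through its norm and at most one $s_j$. Indeed, $\chi(t-l)$ and $\chi(t-l')$ are never both nonzero when $|l-l'|\ge2$. The gradient in such a block $y$ is

$$\varrho'(\|y\|)\,y/\|y\|-\alpha P'(y)V_j,\qquad 0\le\alpha\le C_1,$$

where $C_1$ is universal and every contribution to $\alpha$ is nonnegative. The Jacobian $P'(y)$ has eigenvalue $(1+\|y\|^2)^{-3/2}$ along $y$, and $(1+\|y\|^2)^{-1/2}$ on its orthogonal complement.

Put $R_0=\max\{4,2C_1\}$ and $c_0=0.1(1+R_0^2)^{-3/2}$, and assume $\|\nabla\Phi(x)\|\le c_0$. If $\|y\|\ge R_0$, the block gradient has norm at least $1/2$. Thus $\|y\|<R_0$. Multiplying by $P'(y)^{-1}$ gives

$$\|\alpha'y-\alpha V_j\|\le0.1,$$

where $\alpha'\ge0$, and $\alpha'=0$ if $\|y\|\le3$. If $\alpha\ge1$, this forces $\|y\|>3$ and

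$$s_j\ge(3/\sqrt{10})\sqrt{0.99}>0.9. \tag{A6}$$

Suppose $t\in[l-1,l]$, with $1\le l\le k$, so that $\chi(t-l)=1$. The three terms of stage $l$ form the cycle $2l-2\to2l-1\to2l\to2l-2$. If one $s_j$ on this cycle is at least $0.85$, then $\phi_j=1$. The next member then has $\alpha\ge1$, unless it is the constant $s_0=1$. By (A6), all three members exceed $0.9$.

Thus $\psi_{2l-2}$ and $\psi_{2l}$ are both $0$ or both $1$, and they are both $1$ when $l=1$. It follows that

$$\beta:=\eta_0'(t)+\sum_{l=1}^k\eta'(t-l)\psi_{2l}\in\{0,1\}.$$

For $t\le0$, we have $\beta=1$. For $t>k$ and $s_{2k}\le0.85$, we have $\beta=0$. In all these cases,

$$|\partial_t\Phi|\ge A|1/2-\beta|-12\|\chi'\|_\infty=1>c_0.$$

This contradiction proves (A5).

*Step 3: Three distributions among clients.* Each choice below has global mean $\Phi$ and mean-square smoothness at most $C\kappa$.

- **I.** Every client has $\Phi_i=W-(\xi/\theta)U$, where $\xi$ is Bernoulli with mean $\theta=(\varepsilon/\sigma)^{p'}$. Here $\kappa=\theta^{-1/2}$. This choice is used only when $(\sigma/\varepsilon)^{p'}\ge m$.
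- **II.** Client 1 has $m\Phi$, and the other clients have $0$. Here $\kappa=\sqrt m$.
- **III.** The clients form two groups of sizes $m_0,m_1\ge m/3$. Those in group $e$ have $W-(m/m_e)U^e$. Here $\kappa=1$.

Let $\lambda=\varepsilon/L$ in case (a), and $\lambda=\kappa\varepsilon/\bar L$ in case (b). Set

$$F_i(x;\xi)=c_1\varepsilon\lambda\,\Phi_i(x/\lambda;\xi),\qquad k=\lfloor\Delta/(\varepsilon\lambda)\rfloor.$$

Since $1\le\kappa\le\sqrt M$, we have $1\le k\le N$. For a small universal $c_1$, the gap and smoothness requirements hold. Choices II and III have no noise. For choice I, Assumption 2 follows from $\mathbb E|\xi/\theta-1|^p\le2\theta^{1-p}$ and the bound on $\nabla U$.

*Step 4: Hiding the last direction.* We work in unscaled coordinates and compare the true execution with one in which certain gates are replaced by zero. The two agree as long as $s_j\le0.8$ at each evaluation point for every removed index $j$.

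Consider choices I and II. Order the evaluations within each round client by client. Call an evaluation *informative* if it has $\xi=1$ in choice I, or is made by client 1 in choice II. Let $n_0=\lfloor D/100\rfloor$.

Phase $l$ consists of the evaluations made when the number of earlier informative ones lies in $[(l-1)n_0,ln_0)$. During this phase, remove all gates of index at least $2l-1$. Halt the modified execution if the count reaches $kn_0$.

Answers in phase $l$ depend on the hidden vectors only through $V_1,\dots,V_{2l-2}$ and at most $n_0$ adaptive linear measurements of $V_{2l-1}$. An evaluation point in this phase is therefore independent of $V_j$ for $j\ge2l$. By concentration on the sphere, it has $s_j>0.8$ with probability at most $e^{-ch}$.

For $j=2l-1$, condition on the algorithm's randomness, the samples and the earlier hidden vectors. Append $P(x^{(j)})$ to the preceding measurement vectors of the phase and apply Gram–Schmidt. By rotation invariance, the norm of the projection of $V_j$ onto their span is stochastically dominated by the norm of its first $n_0+1$ coordinates. That norm is 1-Lipschitz and has mean at most $\sqrt{0.02}$. Hence $s_j>0.8$ has probability at most $e^{-cD}\le e^{-ch}$.

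The modified execution is independent of $V_{2k}$. In choice I, the expected number of informative evaluations is at most $4\theta mKT$. It therefore halts with probability at most $1/4$ if $T\le ckd/(\theta mK)$. In choice II, it never halts if $T\le ckd/K$.

For choice III, in round $u$ remove the gates of index greater than $u$ from group $(u-1)\bmod2$. Remove those of index greater than $u-1$ from the other group. The answers of the two groups then depend only on $V_1,\dots,V_u$ and on $V_1,\dots,V_{u-1}$, respectively. Clients do not communicate within a round, so each evaluation point is independent of the vectors whose gates were removed from its answer. If $T<2k$, the output is independent of $V_{2k}$.

In all three choices, take a union bound over the evaluation points, the output and the indices. The probability of a disagreement before halting, or of a modified output with $s_{2k}>0.8$, is at most

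$$2k(4mKT+1)e^{-ch}\le1/4.$$

Here we used $k\le N\le d$, $mKT\le2d^2KM$ and the choice of $h$. By (A5), the true output satisfies $\|\nabla f(\hat x)\|>c_0c_1\varepsilon$ with probability at least $1/2$, provided that

$$T\le\frac{ckd}{\theta mK}\ \text{ in I},\qquad T\le\frac{ckd}{K}\ \text{ in II},\qquad T<2k\ \text{ in III}.$$

In case (a), $k\ge N/2$. The three thresholds have orders $Nd/(\theta mK)$, $Nd/K$ and $N$.

In case (b), $k\ge N/(2\kappa)$. They have orders $Nd/(\sqrt\theta\,mK)$, $Nd/(K\sqrt m)$ and $N$.

In each case, the largest threshold has the order stated in the theorem, and choice I is needed only when $1/\theta\ge m$. Select the corresponding distribution. Averaging over the hidden vectors gives one fixed problem with the claimed failure probability. □
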